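# The Pareto Regret Frontier for Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix algorithms for online learning come with regret bounds that grow with the relative entropy between the comparator and a prior. We ask which other assignments of regret to comparators can be guaranteed when the comparators form an arbitrary class of quantum states.

We characterise these trade-offs for every class and every horizon, up to a factor $O(\sqrt{\ln\ln d})$ in dimension $d$, and give explicit strategies. The factor is tight for our characterisation, already for pure states. It follows that relative entropy bounds can be loose by a polynomial in the number of qubits, and that every class of states is almost as easy to learn online as from a batch.

## 1 Introduction

In *online learning of quantum states* [2] a learner predicts the outcomes of $T$ binary measurements, and each $d\times d$ density matrix $\rho$ acts as an expert. Matrix exponential weights [3] keeps the regret $R_T^\rho$ below $C\sqrt{T\ln d}$. A recent refinement [4] guarantees

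$$R_T^\rho\le C\sqrt{T\big(1+\mathrm{KL}(\rho\|\sigma)\big)}\qquad\text{for each state }\rho, \tag{1}$$

where $\mathrm{KL}$ is quantum relative entropy and $\sigma=I/d$.

Usually we care about a particular class of states, and about some members more than others. Koolen [1] proposed to treat the regrets to different experts as separate objectives and to describe all bounds that can be met together. He solved this problem for two experts, and found that the familiar bound $\sqrt{-T\ln q(k)}$ for a prior $q$ lies strictly above the frontier.

Here we pose his problem for an arbitrary class of states. Such experts may overlap and need not commute. Even the best *uniform* bound for a given class is unclear. For a class of $n$-qubit states with constant diameter it can lie anywhere between $\sqrt T$ and $\sqrt{nT}$, and relative entropy does not locate it. What property of the class does? And what should replace (1)?

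### 1.1 This paper

Draw $n$ states from a distribution $\mu$, and let $D_n(\mu)$ be the expected trace norm distance between their average and the mean of $\mu$. Our first main result says that the regret bounds $r(\rho)$ that can be guaranteed are, up to a factor $O(\sqrt{\ln\ln d})$, those with

$$\mathbb E_{\rho\sim\mu}\,r(\rho)\ \ge\ \sum_{i=1}^T\sqrt{T/i}\;D_{2^{i-1}}(\mu)\qquad\text{for each }\mu. \tag{2}$$

For $n$ qubits the factor is $O(\sqrt{\ln n})$. The criterion involves neither measurements nor an adversary.

We then look for the matrix form of the square root of minus log prior. For every state $\sigma$ we give a strategy with

$$R_T^\rho\le C\sqrt T\Big(1+\int_0^{\sqrt T}\operatorname{tr}\big(\rho-e^{u^2}\sigma\big)_+\,du\Big)\qquad\text{for each state }\rho. \tag{3}$$

This implies (1), and can improve on it by a factor $(\ln d)^{1/4}$. Conversely, *every* guarantee of *every* strategy is implied by (3) for some $\sigma$, up to the factor $O(\sqrt{\ln\ln d})$ and an additive $O(\sqrt T)$. Neither characterisation holds with a smaller factor.

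Finally, we extend (2) to linear losses over any bounded set of matrices, and compare online with batch learning. The minimax regret of a class is at most $O(\ln\ln d)$ times its ordinary Rademacher complexity. At constant accuracy, its sequential fat-shattering dimension is at most linear in its ordinary one, with no dependence on $d$.

The main obstacle is non-commutativity. A small sampling error only controls the Bures metric, in which a matrix is cheap as soon as its rows *or* its columns are likely under the prior. Separating the two cases is a triangular truncation, which is unbounded in trace norm. Lemma 6 overcomes this by truncating at geometrically growing ranks.

### 1.2 Related work

One line of work asks which regret bounds are achievable. After [1], Foster, Rakhlin and Sridharan [5] studied this question through offset complexities, which are suprema over adversarial trees. Srebro, Sridharan and Tewari [6] showed that a nearly optimal regulariser always exists. Gatmiry, Schneider and Jegelka [7] compute one for symmetric sets, in time exponential in the dimension. For classical experts, upper bounds of the type (3) come from the root-logarithmic regularisers of Negrea et al. [8]. We borrow the majority phases of our lower bound from [9], the idea of adding learners from [10], and a constraint reduction from [11]. Schatten norm potentials are standard [28].

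A second line concerns quantum states. The class of all states was treated in the batch setting by Aaronson [12] and online in [2]. Arunachalam, Quek and Smolin [13] bound the sequential dimension of a subclass by its Holevo information. Bansal and Liu [14] obtain tight rates when the measurements are restricted. We know of no earlier explicit formula that determines the regret of every class of states up to a factor subpolynomial in the number of qubits.

The quantity $D_n$ is the error of quantum soft covering, which Cheng and Gao [15] analysed by interpolation of Schatten norms. Our Lemma 14 is a form of the non-commutative Rosenthal inequality [16, 17], with a short proof in the manner of Haagerup and Musat [18]. The integral in (3) belongs to the family of divergences of Frenkel [19] and Hirche and Tomamichel [20]. A qualitative ancestor of Theorem 12 is Jarchow's work on weak compactness in operator algebras [22].

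## 2 Setup

We write $\|\cdot\|_\alpha$ for the Schatten norms, $\|\cdot\|$ for the operator norm, $X_+$ for the positive part and $\operatorname{Re}B=(B+B^*)/2$. A *state* is a $d\times d$ matrix $\rho\succeq0$ of trace one, with $d\ge2$. A *measurement* is a matrix $0\preceq E\preceq I$. The letters $c,C$ denote positive universal constants that may change between occurrences, and

$$\kappa:=\sqrt{\ln\ln(16d)}.$$

Fix a set $\mathcal X$ of states. In round $t$ the adversary shows a measurement $E_t$, the learner predicts $p_t\in[0,1]$, and the adversary reveals $x_t\in\{0,1\}$. Expert $\rho$ predicts $\operatorname{tr}E_t\rho$, and all predictions are scored by absolute loss. With $\varepsilon_t=2x_t-1$, the regret is

$$R_T^\rho:=\sum_{t=1}^T\big(|p_t-x_t|-|\operatorname{tr}E_t\rho-x_t|\big)=\sum_{t=1}^T\varepsilon_t(\operatorname{tr}E_t\rho-p_t).$$

The game of [1] has two orthogonal states and one fixed measurement that separates them.

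**Definition 1.** A trade-off $r:\mathcal X\to\mathbb R$ is *$T$-realisable* if some strategy guarantees $R_T^\rho\le r(\rho)$ for all $\rho\in\mathcal X$ against every adversary. The least realisable constant is the *minimax regret* $\mathrm{Val}_T$.

Realisable trade-offs are non-negative, since fair coin outcomes give expected regret zero. The batch counterpart of $\mathrm{Val}_T$ is the Rademacher complexity

$$\mathrm{Rad}_T:=\sup_{E_1,\dots,E_T}\mathbb E\sup_{\rho\in\mathcal X}\sum_{t=1}^T\varepsilon_t\operatorname{tr}E_t\rho,$$

in which the measurements are fixed before the independent fair signs are drawn.

A *prior* $\mu$ is a finitely supported distribution on $\mathcal X$. With mean $\bar\rho$ and independent draws $\rho_1,\rho_2,\dots$, put

$$D_n:=\mathbb E\Big\|\frac1n\sum_{l=1}^n\rho_l-\bar\rho\Big\|_1,\qquad \Delta_i:=D_{2^{i-1}},\qquad S_T(\mu):=\sum_{i=1}^T\sqrt{T/i}\;\Delta_i.$$

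By Jensen's inequality $D_n$ is non-increasing in $n$.

## 3 The regret trade-off profile

In this section we describe the realisable set by its supporting hyperplanes. Let $H_T(\mu)$ be the infimum of $\mathbb E_\mu r$ over trade-offs $r$ that are $T$-realisable on the support of $\mu$. We begin with three observations.

These numbers determine the frontier.

**Lemma 2.** *A trade-off $r$ is $T$-realisable iff $\mathbb E_\mu r\ge H_T(\mu)$ for every prior $\mu$. In particular $\mathrm{Val}_T=\sup_\mu H_T(\mu)$.*

*Proof.* Necessity is immediate. Strategies are maps from histories to $[0,1]$. They form a compact convex set in the product topology, and the regret on each fixed sequence is continuous and affine in the strategy. By compactness it suffices to treat finite $\mathcal X$. The realisable set is then closed, convex and upward closed. Any $r$ outside it is strictly separated from it by a non-negative functional, which we normalise to a prior $\mu$. A trade-off on the support of $\mu$ extends to $\mathcal X$ with the value $T$, so $\mathbb E_\mu r<H_T(\mu)$. $\square$

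An adversary can convert sampling error into regret by running a knock-out tournament.

**Lemma 3.** *If the non-negative integers $T_1,\dots,T_L$ sum to at most $T$, then*
$$H_T(\mu)\ge\frac1{4\sqrt2}\sum_{i=1}^L\sqrt{T_i}\,\Delta_i.$$

*Proof.* Draw a list of $2^L$ independent states from $\mu$, and let all outcomes be fair coins. Play phases $i=L,\dots,1$. At the start of phase $i$ the list has $2^i$ entries. Let $m^+$ and $m^-$ be the averages of its two halves, and let $E$ project onto the positive eigenspace of $m^+-m^-$. Then $\operatorname{tr}E(m^+-m^-)=\frac12\|m^+-m^-\|_1$.

Show $E$ for $T_i$ rounds, and let $Z$ be the sum of the signs $\varepsilon_t$ in these rounds. Keep the half indicated by the sign $s$ of $Z$, breaking a tie by a fresh coin. Use $E_t=0$ in any rounds left at the end.

The surviving positions depend only on the coins. So the winner $\rho^\star$ has law $\mu$, and in each phase the two halves are independent samples. Given the sample and all coins up to the end of phase $i$, the winner is uniform in the kept half. Its conditional mean is therefore $\frac12(m^++m^-)+\frac s2(m^+-m^-)$. Hence

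$$\mathbb E[Z\operatorname{tr}E\rho^\star]=\tfrac14\,\mathbb E|Z|\;\mathbb E\|m^+-m^-\|_1\ge\tfrac14\sqrt{T_i/2}\;\Delta_i,$$

by Khintchine's and Jensen's inequalities. Also $\mathbb E[\varepsilon_tp_t]=0$. Sum over the phases and use $\mathbb E_\mu r\ge\mathbb E R_T^{\rho^\star}$. $\square$

A special case gives the Gaussian tail of the two-expert frontier of [1], in a form valid for all horizons.

**Lemma 4.** *If $r$ is $T$-realisable, $\rho,\rho'\in\mathcal X$ and $m\in\{1,\dots,T\}$, then*
$$r(\rho)+2^m r(\rho')\ge\tfrac18\sqrt{mT}\,\|\rho-\rho'\|_1.$$

*Proof.* Put mass $\theta=2^{-m}$ on $\rho$ and the rest on $\rho'$. For $n\theta\le\frac12$, the frequency of $\rho$ in $n$ draws has mean absolute deviation at least $2\theta(1-\theta)^n\ge\theta$. Thus $\Delta_i\ge\theta\|\rho-\rho'\|_1$ for $i\le m$. Apply Lemma 3 with $m$ phases of length $\lfloor T/m\rfloor\ge T/(2m)$, and divide by $\theta$. $\square$

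We can now state the characterisation.

**Theorem 5.** *For every dimension, class, horizon and prior,*
$$\frac{S_T(\mu)}{C\kappa}\le H_T(\mu)\le C\,S_T(\mu).$$
*So $r$ is $T$-realisable if $\mathbb E_\mu r\ge CS_T(\mu)$ for all $\mu$, and only if $\mathbb E_\mu r\ge S_T(\mu)/(C\kappa)$ for all $\mu$.*

*Proof.* We prove the lower bound here and the upper bound in Section 3.1. Both sides vanish for a point mass, so assume $\Delta_1>0$. Let $r$ be realisable on the support of $\mu$, and put $L_0=\lceil4\log_2d\rceil\ge4$.

*The terms $i\le L_0$.* Let $L=\min\{L_0,\lceil T/2\rceil\}$ and $h=\sum_{i\le L}1/i\le C\kappa^2$. The integers $T_i=\lceil T/(2ih)\rceil$, $i\le L$, sum to less than $T/2+L\le T+\frac12$, hence to at most $T$. The terms of $S_T$ decrease and $\min\{L_0,T\}\le2L$. So Lemma 3 gives

$$\sum_{i\le\min\{L_0,T\}}\sqrt{T/i}\,\Delta_i\le2\sum_{i\le L}\sqrt{T/i}\,\Delta_i\le16\sqrt h\;\mathbb E_\mu r.$$

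*The terms $i>L_0$.* Here $n=2^{i-1}\ge d^4$. Let $U=\rho-\bar\rho$ and $Y=\|U\|_1/\Delta_1$, so that $\mathbb EY=1$. Split $U$ according to whether $Y\le\sqrt n$, and centre both parts. For the first part use $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$ and additivity of variance. For the second use the triangle inequality. This yields

$$\Delta_i\le\sqrt{\tfrac dn\,\mathbb E\big[\|U\|_1^2;\,Y\le\sqrt n\big]}+2\,\mathbb E\big[\|U\|_1;\,Y>\sqrt n\big]\le\Delta_1n^{-1/8}+2\,\mathbb E\big[\|U\|_1;\,Y>\sqrt n\big].$$

The first terms contribute at most $C\sqrt T\Delta_1$ to $S_T$. This is at most $C\,\mathbb E_\mu r$ by Lemma 3 with one phase.

For the second terms, put $m=\min\{T,\lfloor\log_2Y\rfloor\}$. If $L_0<i\le T$ and $Y>2^{(i-1)/2}$, then $Y>4$ and $i\le4m$. Since $\sum_{i\le4m}i^{-1/2}\le4\sqrt m$, these terms contribute at most $8\,\mathbb E[\sqrt{mT}\,\|U\|_1;\,Y>4]$. Averaging Lemma 4 over $\rho'\sim\mu$ shows that, when $Y>4$,

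$$\tfrac18\sqrt{mT}\,\|U\|_1\le r(\rho)+Y\,\mathbb E_\mu r.$$

The contribution is therefore at most $128\,\mathbb E_\mu r$. $\square$

Running the first part with $L_0=T$ shows that $\kappa$ may also be replaced by $\sqrt{1+\ln T}$, whatever the dimension.

### 3.1 The strategy and the Bures metric

We build the strategy from players of an *unconstrained game*. There the learner chooses any Hermitian $W_t$ and then sees a Hermitian gain matrix $G_t$ with $\|G_t\|\le1$. Its regret to a Hermitian $V$ is $\sum_t\operatorname{tr}G_t(V-W_t)$.

For $\sigma\succ0$ with eigenvalues $s_1\ge\dots\ge s_d$, define

$$Q_\sigma(V):=\min\{\operatorname{tr}B^*\sigma^{-1}B:\operatorname{Re}B=V\}=\sum_{i,j}\frac{2|V_{ij}|^2}{s_i+s_j}.$$

The second expression is in the eigenbasis of $\sigma$, and follows by minimising over each pair $B_{ij},B_{ji}$. This is the quadratic form of the Bures metric. The first expression shows that it decreases as $\sigma$ increases, and that it is jointly convex in $(V,\sigma)$.

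The key step is that $Q_\sigma(V)$ enters the regret with an exponentially small coefficient, in any dimension.

**Lemma 6.** *For each $\sigma\succ0$ and integer $m\ge1$, there is a strategy for the unconstrained game whose regret to every Hermitian $V$ is at most*
$$50\sqrt{mT}\,\big(\operatorname{tr}\sigma+\|V\|_1+2^{-m}Q_\sigma(V)\big).$$

*Proof.* Write $N=2^m$ and $Q=Q_\sigma(V)$, and work in the eigenbasis of $\sigma$. For $a\ge0$ with $N^a\le d$, let $P_a$ project onto the coordinates $N^a\le i<N^{a+1}$. Put $P_{>a}=\sum_{b>a}P_b$ and $t_a=s_{N^a}$. There are at least $N^a/2$ indices in $(N^{a-1},N^a]$, and each has $s_i\ge t_a$. Hence

$$\sum_aN^at_a\le2\operatorname{tr}\sigma. \tag{4}$$

Define

$$\tau=\frac1{2N}\sum_at_aP_a,\qquad B_a=P_aV(P_a+2P_{>a}),\qquad B=\sum_aB_a.$$

Then $\operatorname{Re}B=V$, and $\operatorname{tr}\tau\le\operatorname{tr}\sigma$ by (4). Every non-zero entry $(i,j)$ of $B_a$ has modulus at most $2|V_{ij}|$ and satisfies $s_i+s_j\le2t_a$. Therefore

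$$\sum_a\frac{\|B_a\|_2^2}{t_a}\le4Q\qquad\text{and so}\qquad\operatorname{tr}B^*\tau^{-1}B\le8NQ. \tag{5}$$

Next we bound $\|B\|_1$. The matrix $B_a$ has rank at most $N^{a+1}$, and its $l$-th singular value is at most twice the $l$-th singular value $\varsigma_l$ of $V$. Bounding its singular values of index $l\le N^{a-1}$ by Cauchy–Schwarz gives

$$\|B_a\|_1\le\sqrt{N^{a-1}}\,\|B_a\|_2+2\sum_{N^{a-1}<l\le N^{a+1}}\varsigma_l.$$

Each $l$ lies in at most two of these ranges. Summing over $a$ and using Cauchy–Schwarz with (4) and (5),

$$\|B\|_1\le4\|V\|_1+\sqrt{8Q\operatorname{tr}\sigma/N}\le4\|V\|_1+\operatorname{tr}\sigma+2Q/N.$$

Now run the strategy of Lemma 13 (appendix) with $\tau$ and $m$. It does not depend on $V$. Its regret is at most $\sqrt{6mT}\,(3\operatorname{tr}\sigma+8\|V\|_1+20Q/N)$, and $20\sqrt6<50$. $\square$

We use one such player per scale. From here on let $k=\lfloor\log_2T\rfloor$ and $n_j=2^{2^j}$.

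**Lemma 7.** *Fix a Hermitian centre $\rho_0$ and matrices $\sigma_0,\dots,\sigma_k\succ0$, and let*
$$\Phi_j(\rho):=\operatorname{tr}\sigma_j+\min_V\big\{\|\rho-\rho_0-V\|_1+Q_{\sigma_j}(V)/n_j\big\}.$$
*The following trade-off is $T$-realisable on the set of all states:*
$$r(\rho)=C\sqrt T\Big(\|\rho-\rho_0\|_1+\sum_{j=0}^k2^{j/2}\,\Phi_j(\rho)\Big). \tag{6}$$

*Proof.* Put $\sigma_{-1}=0$. For each $j$ run Lemma 6 with $\sigma_j+\sigma_{j-1}$ and $m=2^j$, and call its plays $W_t^j$. Let $\widehat W_t=\rho_0+\sum_jW_t^j$ and $\hat p_t=\operatorname{tr}E_t\widehat W_t$. Predict $\hat p_t$ clipped to $[0,1]$, and give all players the gain $G_t=\operatorname{sign}(x_t-\hat p_t)E_t$. Clipping does not increase absolute loss, so by convexity

$$R_T^\rho\le\sum_t\operatorname{tr}G_t(\rho-\widehat W_t).$$

Let $V_j$ attain the minimum in $\Phi_j(\rho)$, and set $V_{-1}=0$ and $\Phi_{-1}=\|\rho-\rho_0\|_1$. Compare player $j$ with $V_j-V_{j-1}$. Using the triangle inequality, the bound $Q(V-V')\le2Q(V)+2Q(V')$ and monotonicity of $Q$ in $\sigma$, its regret is at most $100\sqrt{2^jT}(\Phi_j+\Phi_{j-1})$. The remainder $\rho-\rho_0-V_k$ gains at most $T\Phi_k\le\sqrt{2^{k+1}T}\,\Phi_k$. Adding these bounds gives (6). $\square$

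*Proof of the upper bound in Theorem 5.* Take $\rho_0=\bar\rho$, and take $\sigma_j$ from Lemma 14 (appendix) with $n=n_j$. Then $\mathbb E_\mu\Phi_j\le19D_{n_j}$ and $\mathbb E_\mu\|\rho-\rho_0\|_1=\Delta_1$. For $2^{j-1}<i\le2^j$ we have $D_{n_j}\le\Delta_i$, and the sum of $i^{-1/2}$ over this range is at least $2^{j/2}/2$. Thus

$$\sum_{j=0}^k2^{j/2}D_{n_j}\le2S_T(\mu)/\sqrt T, \tag{7}$$

and (6) has expectation at most $CS_T(\mu)$. $\square$

The bound (6) is convex in $(\rho_0,\sigma_0,\dots,\sigma_k)$. For finite $\mathcal X$ and realisable $r$, the minimax theorem therefore gives a *single* choice of these parameters for which (6) is at most $C\kappa r$, up to an arbitrarily small additive error. Finding it is a semidefinite program of size polynomial in $d$, $|\mathcal X|$ and $\ln T$. Each round of play then takes $k+1$ singular value decompositions.

## 4 The square root of minus log prior for states

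In this section we give up an additive $O(\sqrt T)$ and obtain a closed form with a single prior state. For states $\rho,\sigma$ define

$$\delta(\lambda):=\operatorname{tr}(\rho-\lambda\sigma)_+,\qquad\Lambda_T(\rho\|\sigma):=\int_0^{\sqrt T}\delta(e^{u^2})\,du.$$

The function $\delta$ is non-increasing with values in $[0,1]$. If $\sigma=\operatorname{diag}(q)$ and $\rho$ is the $l$-th basis state, then $\Lambda_\infty(\rho\|\sigma)$ is within $1$ of $\sqrt{-\ln q(l)}$.

Our second main result says that these bounds are realisable and that there are essentially no others.

**Theorem 8.**

*(a) For every state $\sigma$, the trade-off $C\sqrt T\,(1+\Lambda_T(\rho\|\sigma))$ is $T$-realisable on the set of all states.*

*(b) For every class $\mathcal X$ and every $T$-realisable $r$ on it, there is a state $\sigma$ with*
$$\sqrt T\,\Lambda_T(\rho\|\sigma)\le C\kappa\,r(\rho)+2\sqrt T\qquad\text{for all }\rho\in\mathcal X.$$

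*Proof.* (a) Let $\tilde\sigma=\sigma+I/d$ and $\lambda_j=n_j^{1/3}$. We apply Lemma 7 with $\rho_0=0$ and $\sigma_j=\tilde\sigma/\lambda_j$.

Fix $\rho$ and $\lambda=\lambda_j$. As in the smoothing argument of Datta and Renner [21], we start from $\rho\preceq\Sigma:=\lambda\tilde\sigma+\Gamma$, where $\Gamma=(\rho-\lambda\sigma)_+$. Put

$$F=\Gamma\Sigma^{-1}\rho^{1/2},\qquad G=\lambda\tilde\sigma\Sigma^{-1}\rho^{1/2}.$$

Then $F+G=\rho^{1/2}$ and $FF^*\preceq\Gamma\Sigma^{-1}\Gamma\preceq\Gamma$. Likewise $GG^*\preceq\lambda\tilde\sigma$. Choose

$$V=\rho-FF^*=\operatorname{Re}\big[G(\rho^{1/2}+F)^*\big].$$

This choice keeps the cross terms between $F$ and $G$, whose removal could cost $\sqrt{\delta(\lambda)}$. It satisfies

$$\|\rho-V\|_1\le\delta(\lambda),\qquad Q_{\sigma_j}(V)\le\lambda\,\|\tilde\sigma^{-1/2}G\|^2\,\|\rho^{1/2}+F\|_2^2\le4\lambda^2.$$

Hence $\Phi_j(\rho)\le\delta(\lambda_j)+6/\lambda_j$. The series $\sum_j2^{j/2}/\lambda_j$ converges. Moreover $\lambda_j=e^{u_j^2}$ with $u_j=\sqrt{2^j\ln2/3}\le\sqrt T$. Comparing with the integrals over the intervals $[u_j/\sqrt2,u_j]$ gives $\sum_{j\le k}2^{j/2}\delta(\lambda_j)\le C\Lambda_T(\rho\|\sigma)$.

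(b) We first show that for every prior $\mu$ there is a state $\sigma$ with

$$\mathbb E_\mu\Lambda_T(\rho\|\sigma)\le2+C\,S_T(\mu)/\sqrt T. \tag{8}$$

For a point mass take $\sigma=\rho$. Otherwise, for each $j\ge0$ take $\sigma_j$ and $V=V(\rho)$ from Lemma 14 with $n=n_j$, and let $B$ attain $Q_{\sigma_j}(V)$. Expanding $(n\sigma_j-B)^*\sigma_j^{-1}(n\sigma_j-B)\succeq0$ gives $V\preceq\frac n2\sigma_j+\frac1{2n}B^*\sigma_j^{-1}B$. With $\omega_j=\bar\rho+\frac n2\sigma_j$ we get

$$\rho-\omega_j\preceq(\rho-\bar\rho-V)_++\tfrac1{2n}B^*\sigma_j^{-1}B.$$

The right side is positive semidefinite with expected trace at most $9D_{n_j}$. Since $D_n\le2$, we have $\operatorname{tr}\omega_j\le8n_j$. The state $\sigma=\sum_{j\ge0}2^{-j-1}\omega_j/\operatorname{tr}\omega_j$ thus satisfies $\omega_j\preceq n_j^5\sigma$, and so $\mathbb E_\mu\delta(n_j^5)\le9D_{n_j}$.

Split the integral defining $\Lambda_T$ at the points $v_j=\sqrt{5\cdot2^j\ln2}$. As $v_0\le2$ and $v_k\ge\sqrt T$, inequality (7) gives (8).

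By Theorem 5, the right side of (8) is at most $2+C\kappa\,\mathbb E_\mu r/\sqrt T$. The function $\Lambda_T(\rho\|\cdot)$ is convex and continuous on the compact set of states. The minimax theorem gives a suitable $\sigma$ for each finite subset of $\mathcal X$, and compactness gives one for all of $\mathcal X$. $\square$

A guarantee for horizon $T$ also holds earlier, because the adversary could finish the game with $E_t=0$ and $x_t=0$. Restarting at powers of two thus gives $R_t^\rho\le C\sqrt t\,(1+\Lambda_\infty(\rho\|\sigma))$ for all $t$ at once.

### 4.1 Comparison with relative entropy

Frenkel's formula [19], in the form of [20], states that

$$\mathrm{KL}(\rho\|\sigma)=\int_1^\infty\Big(\frac{\operatorname{tr}(\rho-\lambda\sigma)_+}{\lambda}+\frac{\operatorname{tr}(\sigma-\lambda\rho)_+}{\lambda^2}\Big)d\lambda.$$

Since $\delta\le1$, we have $\Lambda_\infty^2\le\int_0^\infty2u\,\delta(e^{u^2})\,du\le\mathrm{KL}(\rho\|\sigma)$. So Theorem 8 implies (1) for every $\sigma$.

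The improvement can be large. Fix a unit vector $v$, let $\theta=1/\sqrt{\ln d}$ for large $d$, and consider the pure states $\psi\psi^*$ with

$$\psi=\sqrt{1-\theta}\,v+\sqrt\theta\,\phi,\qquad\phi\perp v,\quad\|\phi\|=1.$$

Take $\sigma=(vv^*+I/d)/2$. From $\psi\psi^*\preceq2vv^*+2\theta\phi\phi^*$ we get $\delta(\lambda)\le2\theta$ for $\lambda\ge4$. Also $\delta(\lambda)=0$ for $\lambda\ge2d$. Hence $\Lambda_\infty=O(1)$ and $\mathrm{Val}_T=O(\sqrt T)$.

For uniform $\phi$ and *any* $\sigma$, the average of $\mathrm{KL}(\psi\psi^*\|\sigma)$ is at least the entropy of the mean state, which is at least $\theta\ln(d-1)$. So (1) gives no uniform bound better than order $(\ln d)^{1/4}\sqrt T$. The loss from reducing absolute loss to information theory, observed in [1], is here a polynomial in the number of qubits, even for the minimax regret.

### 4.2 The factor $\kappa$

The remaining gap is a property of the two formulas, and no better analysis can remove it.

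**Theorem 9.** *For arbitrarily large $d$ there are a finite class of pure states and a number $A\ge1$ such that, for $\mu$ uniform on the class and all $T\ge\ln d$,*
$$\mathrm{Rad}_T\le CA\sqrt T,\qquad\mathrm{Val}_T\le CA\kappa\sqrt T,\qquad\min_\sigma\mathbb E_\mu\Lambda_T(\rho\|\sigma)\ge cA\kappa^2.$$

The construction is in Appendix A.1. For large $d$, inequality (8) gives $S_T(\mu)\ge cA\kappa^2\sqrt T$. The constant trade-off $\mathrm{Val}_T$ then shows that $\kappa$ cannot be replaced by $o(\kappa)$ in Theorem 5 or Theorem 8(b). Theorem 5 also gives $\mathrm{Val}_T\ge cA\kappa\sqrt T$ for this class.

## 5 Extension

### 5.1 Linear loss and arbitrary matrices

Let $\mathcal X$ now be any bounded set of Hermitian matrices. The learner must play $W_t$ in its closed convex hull *before* seeing $G_t$, where $\|G_t\|\le1$. The regret to $\rho\in\mathcal X$ is $\sum_t\operatorname{tr}G_t(\rho-W_t)$.

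**Theorem 10.** *Theorem 5 holds for this game.*

*Proof.* Lemma 2 carries over, extending trade-offs with $T$ times the trace norm diameter of $\mathcal X$. In Lemma 3 use $G_t=\varepsilon_t\operatorname{sign}(m^+-m^-)$. No other part of the lower bound, and no part of Lemma 14, uses positivity or unit trace.

For the upper bound we apply the reduction of [11]. Given $\widehat W_t$ from Lemma 7, play a nearest point $W_t$ of the hull in trace norm. By separation there is a Hermitian $Z_t$ with $\|Z_t\|\le1$ and $\operatorname{tr}Z_t(\rho-\widehat W_t)\ge\|W_t-\widehat W_t\|_1$ for all $\rho$ in the hull. Hence

$$\operatorname{tr}G_t(\rho-W_t)\le\operatorname{tr}(G_t+Z_t)(\rho-\widehat W_t).$$

Giving the players the gain $(G_t+Z_t)/2$ realises twice the trade-off (6). $\square$

Rectangular matrices are covered by placing them in the off-diagonal blocks of a Hermitian matrix.

### 5.2 Online versus batch learning

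For general function classes, online learning can be much harder than batch learning. Thresholds on the line are the usual example. For classes of states, with all measurements allowed, the difference nearly disappears.

**Theorem 11.** *Every class of states satisfies $\mathrm{Rad}_T\le\mathrm{Val}_T\le C\kappa^2\,\mathrm{Rad}_T$.*

*Proof.* Fair coin outcomes give the first inequality. For the second, fix $\mu$ and $i\le T$, and draw independent states $\rho_y$ indexed by $y\in\{\pm1\}^i$. Each coordinate $b$ splits them into two halves. Form the measurement of Lemma 3 for these halves, and allot it $\lfloor T/i\rfloor$ rounds. All measurements are now fixed before any sign is drawn.

Let $y_b^\star$ be the majority sign in the rounds of coordinate $b$, with ties broken at random. Given the sample and the coins of that coordinate, $\rho_{y^\star}$ is uniform in the corresponding half. The computation of Lemma 3 gives

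$$\mathrm{Rad}_T\ge\tfrac18\sqrt{iT}\,\Delta_i. \tag{9}$$

So the terms $i\le L_0=\lceil4\log_2d\rceil$ of $S_T(\mu)$ sum to at most $8(1+\ln L_0)\,\mathrm{Rad}_T$.

If $w$ is the trace norm diameter of $\mathcal X$, then $D_n\le w\sqrt{d/n}$, so the remaining terms sum to at most $Cw\sqrt T$. Applying (9) with $i=1$ to uniform priors on two states gives $w\sqrt T\le16\,\mathrm{Rad}_T$. Theorem 5 completes the proof. $\square$

By Section 4.2 a factor of order $\kappa$ is necessary here. At a fixed accuracy, however, the dimension drops out.

Let $\mathrm{sfat}_\gamma$ be the largest $T$ for which there are measurements $E_t$ and numbers $a_t$, depending on $\varepsilon_1,\dots,\varepsilon_{t-1}$, such that every $\varepsilon\in\{\pm1\}^T$ has a state $\rho_\varepsilon\in\mathcal X$ with

$$\varepsilon_t(\operatorname{tr}E_t\rho_\varepsilon-a_t)\ge\gamma\qquad\text{for all }t.$$

Define $\mathrm{fat}_\gamma\le\mathrm{sfat}_\gamma$ in the same way, with $E_t$ and $a_t$ not depending on the signs. These are the dimensions used to analyse online mistake bounds [2] and batch sample complexity [12].

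**Theorem 12.** *Every class of states and every $\gamma\in(0,1]$ satisfy*
$$\mathrm{sfat}_\gamma\le C\gamma^{-2}\big(\mathrm{fat}_{c\gamma}+\ln(2/\gamma)\big).$$

*Proof.* Take a tree of depth $T\ge1$ as in the definition. Let $\varepsilon$ be uniform, let $\mu$ be the law of $\rho_\varepsilon$, and put $G_t=\varepsilon_tE_t$. Then $\gamma T\le\mathbb E\sum_t\operatorname{tr}G_t(\rho_\varepsilon-\bar\rho)$.

For an integer $m\ge1$, take $\sigma$ and $V$ from Lemma 14 with $n=2^m$. The player of Lemma 6 has expected gain zero, and $\mathbb E\|V\|_1\le2+6D_n$. Since $D_n\le2$, we obtain

$$\gamma T\le6TD_n+2000\sqrt{mT}.$$

Choose $m=\lfloor\gamma^2T/4000^2\rfloor$. If $m=0$ we are done. Otherwise $D_n\ge\gamma/12$, and symmetrisation gives $\rho_1,\dots,\rho_n\in\mathcal X$ with $\mathbb E\|\sum_l\varepsilon_l\rho_l\|_1\ge\gamma n/24$.

We use Elton's theorem in the form of Mendelson and Vershynin [23]. If $n$ vectors $v_l$ in the unit ball of a real normed space satisfy $\mathbb E\|\sum_l\varepsilon_lv_l\|\ge\eta n$, then some subset of at least $c\eta^2n$ of them satisfies $\|\sum_lb_lv_l\|\ge c\eta\sum_l|b_l|$ for all real $b_l$.

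We get at least $c\gamma^2n$ such states. By Hahn–Banach, each sign pattern $s$ on them has a Hermitian $M$ with $\|M\|\le1$ and $\operatorname{tr}M\rho_l=c\gamma s_l$. Label $2^f$ of these states by $\{\pm1\}^f$, with $f$ maximal. The $f$ coordinate patterns give measurements $(I+M)/2$ that are shattered around $\frac12$ with margin $c\gamma/2$. Since $f\ge m-C\ln(2/\gamma)$, the claim follows. $\square$

## 6 Conclusion

For every class of quantum states, the realisable regret trade-offs are determined by how fast empirical averages converge in trace norm, up to a factor $O(\sqrt{\ln\ln d})$. Up to a further additive $O(\sqrt T)$, they all come from one prior state through the divergence $\Lambda_T$.

Unlike the two-expert solution of [1], our description is not exact, and Theorem 9 shows that a constant-factor description needs a different formula. The worst ratio of online to batch complexity lies between $\sqrt{\ln\ln d}$ and $\ln\ln d$, and we leave its order open. Small-loss and variance budgets for matrix classes are a natural next step.

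## A Proofs

**Lemma 13** (One-sided weights). *For each $\tau\succ0$ and integer $m\ge1$, there is a strategy for the unconstrained game whose regret to $\operatorname{Re}B$ is, for every matrix $B$, at most*
$$\sqrt{6mT}\,\big(\operatorname{tr}\tau+2\|B\|_1+2\cdot4^{-m}\operatorname{tr}B^*\tau^{-1}B\big).$$

*Proof.* Let $\alpha=2m+1$, with conjugate exponent $\beta=1+\frac1{2m}$. Put $w=\operatorname{tr}\tau$, $b=\sqrt{2\alpha T}\le\sqrt{6mT}$ and

$$X_t=(\tau/w)^{1/\alpha}\sum_{s\le t}G_s,\qquad y_t=\|X_t\|_\alpha^2+2\alpha(T-t).$$

The increments of $X_t$ have $\alpha$-norm at most one. The inequality of Ball, Carlen and Lieb [24] gives

$$\|X+Y\|_\alpha^2+\|X-Y\|_\alpha^2\le2\|X\|_\alpha^2+2(\alpha-1)\|Y\|_\alpha^2.$$

Thus $s\mapsto\|X+sY\|_\alpha^2-(\alpha-1)s^2\|Y\|_\alpha^2$ is concave, and lies below its tangent at $0$.

Let $z_t$ be the derivative of $\|\cdot\|_\alpha^2$ at $X_{t-1}$ in the direction $X_t-X_{t-1}$. It is a real linear function of $G_t$. With $y=y_{t-1}>0$ we have $|z_t|\le2\sqrt y$ and $0\le y_t\le y+z_t-\alpha$. Using $1+u\le e^u$, convexity of the exponential and $\cosh u\le e^{u^2/2}$,

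$$y_t^{\alpha/2}\le y^{\alpha/2}e^{-\alpha^2/(2y)}\Big(\cosh\frac\alpha{\sqrt y}+\frac{z_t}{2\sqrt y}\sinh\frac\alpha{\sqrt y}\Big)\le y^{\alpha/2}+g_tz_t.$$

Here $g_t$, the coefficient of $z_t$ in the middle expression, is known before round $t$. Play the Hermitian $W_t$ for which $\operatorname{tr}G_tW_t=wg_tz_t/(\alpha b^{\alpha-1})$ for every possible $G_t$. Telescoping gives

$$\frac{w\|X_T\|_\alpha^\alpha}{\alpha b^{\alpha-1}}\le\frac{wb}\alpha+\sum_t\operatorname{tr}G_tW_t.$$

By the inequalities of Hölder and Young,

$$\sum_t\operatorname{tr}(G_t\operatorname{Re}B)\le w^{1/\alpha}\|X_T\|_\alpha\,\|\tau^{-1/\alpha}B\|_\beta\le\frac{w\|X_T\|_\alpha^\alpha}{\alpha b^{\alpha-1}}+\frac b\beta\|\tau^{-1/\alpha}B\|_\beta^\beta.$$

So the regret is at most $b\,(w+\|\tau^{-1/\alpha}B\|_\beta^\beta)$.

Finally we use the three-lines theorem for Schatten norms [25]. For a bounded analytic matrix function $f$ on the closed unit strip and $1/\beta=1-\vartheta/2$, it states that

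$$\|f(\vartheta)\|_\beta\le\sup_{s\in\mathbb R}\|f(\mathrm is)\|_1^{1-\vartheta}\;\sup_{s\in\mathbb R}\|f(1+\mathrm is)\|_2^{\vartheta}.$$

Take $f(\zeta)=\tau^{-\zeta/2}B$ and $\vartheta=2/\alpha$. Then

$$\|\tau^{-1/\alpha}B\|_\beta^\beta\le\|B\|_1^{2-\beta}(\operatorname{tr}B^*\tau^{-1}B)^{\beta-1}=2\,\|B\|_1^{2-\beta}\big(4^{-m}\operatorname{tr}B^*\tau^{-1}B\big)^{\beta-1}.$$

A weighted geometric mean of two numbers is at most their sum. $\square$

**Lemma 14** (Decomposition). *Let $\mu$ be a prior that is not a point mass, and let $n\ge1$. There are a matrix $\sigma\succ0$ and Hermitian matrices $V=V(\rho)$ with*
$$\mathbb E_\mu\|\rho-\bar\rho-V\|_1\le6D_n,\qquad\operatorname{tr}\sigma\le7D_n,\qquad\mathbb E_\mu Q_\sigma(V)\le6nD_n.$$

*Proof.* All random matrices below are functions on the support of $\mu$. On the Hermitian ones define the norm

$$\mathcal K(U)=\min_B\Big\{\mathbb E\|U-\operatorname{Re}B\|_1+n^{-1/2}\operatorname{tr}(\mathbb EBB^*)^{1/2}\Big\}.$$

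The quantity $\operatorname{tr}(\mathbb EBB^*)^{1/2}$ is the trace norm of the block row with blocks $\sqrt{\mu(\rho)}\,B(\rho)$. So the dual norm under the pairing $\mathbb E\operatorname{tr}MU$ is

$$\nu(M)=\max\Big\{\max_\rho\|M(\rho)\|,\ \sqrt n\,\|\mathbb EM^*M\|^{1/2}\Big\}.$$

This formula is also a norm on non-Hermitian $M$, and $\nu(PMP')\le\|P\|\,\nu(M)\,\|P'\|$ for constant matrices $P,P'$.

Let $U=\rho-\bar\rho$, and choose a Hermitian $M$ with $\nu(M)\le1$ and $\mathbb E\operatorname{tr}MU=\mathcal K(U)$. Put

$$\Gamma=\mathbb E\cos M,\qquad\widetilde M=\frac1n\sum_{l=1}^n\Gamma^{l-1}(\sin M)\,\Gamma^{n-l}.$$

The matrix $\widetilde M$ is Hermitian. From $0\preceq I-\Gamma\preceq\frac12\mathbb EM^2\preceq I/(2n)$ we get $\|\Gamma\|\le1$ and $\|I-\Gamma^a\|\le a/(2n)$. On $[-1,1]$ we have $|\sin u|\le|u|$ and $|\sin u-u|\le|u|/6$. It follows that

$$\nu(\widetilde M-M)\le\nu(\widetilde M-\sin M)+\nu(\sin M-M)\le\tfrac12+\tfrac16=\tfrac23.$$

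Take independent copies $(U_l,M_l)$ and independent fair signs $\varepsilon_l$, and form the unitary $\Omega=e^{\mathrm i\varepsilon_1M_1}\cdots e^{\mathrm i\varepsilon_nM_n}$. Independence gives

$$\mathbb E\operatorname{tr}\Big(\Omega\sum_l\varepsilon_lU_l\Big)=\mathrm i\,n\,\mathbb E\operatorname{tr}\widetilde MU.$$

The left side has modulus at most $\mathbb E\|\sum_l\varepsilon_lU_l\|_1\le2nD_n$, because the $U_l$ are centred. Hence $\mathcal K(U)\le2D_n+\frac23\mathcal K(U)$, that is, $\mathcal K(U)\le6D_n$.

Let $B$ attain $\mathcal K(U)$, and put $V=\operatorname{Re}B$ and $\sigma=n^{-1/2}(\mathbb EBB^*)^{1/2}+D_nI/d$. The first two claims are immediate. For the third,

$$\mathbb EQ_\sigma(V)\le\operatorname{tr}(\sigma^{-1}\mathbb EBB^*)\le\sqrt n\operatorname{tr}(\mathbb EBB^*)^{1/2}\le6nD_n.\qquad\square$$

### A.1 Proof of Theorem 9

**The class.** Let $J$ be large and $A=2^J$. For $j=1,\dots,J$ let $d_j=2^{A^24^j}$. Put $w_j=2^{-j}$ for $j<J$ and $w_J=2^{1-J}$, so that the weights sum to one. Let $d=\sum_jd_j$ and $K=d_J^3$. Both $\kappa^2$ and $\ln\ln K$ are of order $J$.

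For $y=1,\dots,K$ draw independent uniform unit vectors $\phi_{y,j}\in\mathbb R^{d_j}$, and set

$$\psi_y=\bigoplus_{j=1}^J\sqrt{w_j}\,\phi_{y,j},\qquad\rho_y=\psi_y\psi_y^*,\qquad\rho_\circ=\mathbb E\rho_y.$$

We claim that with positive probability both of the following hold:

$$\Big\|\frac1K\sum_y\phi_{y,j}\phi_{y,j}^*\Big\|\le\frac2{d_j}\qquad\text{for all }j, \tag{10}$$

$$f_Y:=\Big\|\frac1{|Y|}\sum_{y\in Y}\rho_y-\rho_\circ\Big\|_1\le\frac{CA}{\sqrt{1+\ln|Y|}}\qquad\text{for all non-empty }Y\subseteq\{1,\dots,K\}. \tag{11}$$

The average in (10) has mean $I/d_j$, and its Hilbert–Schmidt variance is at most $1/K$. By Chebyshev's inequality, (10) fails with probability at most $\sum_jd_j^2/K\le2/d_J$.

For (11), fix $Y$ of size $s$, and let $l$ be the number of levels with $d_j\le\sqrt s$. Write $\psi_y=a+b$, with $a$ in the first $l$ levels and $b$ in the others. Then

$$\rho_y=\operatorname{Re}[a(a+2b)^*]+bb^*.$$

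The matrix $a(a+2b)^*$ has Hilbert–Schmidt norm at most $2$, and its range lies in a fixed space of dimension at most $2\sqrt s$. Hence $\mathbb Ef_Y\le3s^{-1/4}+2\|b\|^2$. If $l=J$ then $b=0$. Otherwise $d_{l+1}>\sqrt s$, which gives $\|b\|^2=2^{-l}\le3A/\sqrt{1+\ln s}$. So (11) holds in expectation.

An $\ell$-Lipschitz function on a product of unit spheres, in real spaces of dimension at least $d_1$, exceeds its mean by $u$ with probability at most $\exp(-(d_1-2)u^2/(2\ell^2))$ [26]. The function $f_Y$ is $2/\sqrt s$-Lipschitz in the vectors $\phi_{y,j}$. Take $u=(1+\ln K)^{-1/2}$. Since $d_1=2^{4^{J+1}}$ and $\ln K\le3\cdot16^J$, the probability is at most $K^{-2s}$ for large $J$. There are at most $K^s$ sets of size $s$, so a union bound proves the claim. Fix a class satisfying (10) and (11).

**The divergence is large.** Test $\rho_y-\lambda\sigma$ against the projector $\phi_{y,j}\phi_{y,j}^*$ and use (10). For every $\sigma$ and every $\lambda\le\sqrt{d_j}$,

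$$\mathbb E_\mu\delta(\lambda)\ge w_j-2\lambda/d_j\ge2^{-j-1}.$$

Let $u_j=\sqrt{\frac12\ln d_j}=A2^j\sqrt{\frac12\ln2}\le\sqrt T$. Each of the $J$ intervals $[u_j/2,u_j]$ contributes at least $A/7$ to $\mathbb E_\mu\Lambda_T$. This proves the third inequality.

**The minimax regret is small.** Put $z_{t,y}=\varepsilon_t\operatorname{tr}E_t(\rho_y-\rho_\circ)$. Among the $s$ entries of $z_t$ that are largest in modulus, at least half have the same sign. Applying (11) to these shows that the $s$-th largest square satisfies

$$z_{t,(s)}^2\le\frac{CA^2}{1+\ln s}. \tag{12}$$

Predict $p_t=\sum_y\xi_{t,y}\operatorname{tr}E_t\rho_y$. The probability vector $\xi_t$ is chosen by follow the regularised leader on the gains $z_t$, with learning rate $\eta$ and regulariser

$$\Psi(\xi)=\sum_yg(\xi_y),\qquad g(u)=-\int_0^u\ln\ln(e/v)\,dv.$$

We have $1/g''(u)=u\ln(e/u)$ and $g'(0+)=-\infty$. Convexity and Jensen's inequality give $-\ln(2+\ln K)\le\Psi\le0$ on the simplex. The standard local-norm bound for this algorithm [27] reads

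$$R_T^{\rho_y}\le\frac{\max\Psi-\min\Psi}\eta+\frac\eta2\sum_t\max_\xi\sum_{y'}\frac{z_{t,y'}^2}{g''(\xi_{y'})},$$

where the extrema are over probability vectors. Use (12) together with $u\ln(e/u)\le2u\ln s+s^{-2}$. Each inner sum is then at most $CA^2$. Tuning $\eta$ gives $\mathrm{Val}_T\le CA\sqrt{T\ln(2+\ln K)}\le CA\kappa\sqrt T$.

**The Rademacher complexity is smaller.** For fixed measurements, $Z_y=\sum_tz_{t,y}$ is sub-Gaussian with variance proxy $v_y=\sum_tz_{t,y}^2$. By (12), the $s$-th largest $v_y$ is at most

$$\frac Ts\sum_{i\le s}\frac{CA^2}{1+\ln i}\le\frac{CA^2T}{1+\ln s}.$$

A union bound gives $\Pr(\max_yZ_y>uA\sqrt T)\le\sum_{s\ge1}(es)^{-cu^2}$. Integrating over $u$ beyond a large constant yields $\mathbb E\max_yZ_y\le CA\sqrt T$. The terms involving $\rho_\circ$ have mean zero, so this bounds $\mathrm{Rad}_T$. $\square$
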